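\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\concat}{\,\|\,}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\polylog}{polylog}

\title{Readout Capacity and Weight Complexity of\\
Graph Neural Networks with Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many weights a graph neural network with random node features and a global readout needs on graphs with $N$ nodes. Permutation-equivariant neural networks (PENNs) are universal regardless of the direction of their messages, of whether they use local messages, and of whether the features are i.i.d.\ or a numbering of the nodes. We determine what these choices cost for ReLU PENNs of arbitrary depth and precision. The answers follow from one principle: with $W$ weights, the readout is a shared memory of about $W^2$ bits. Reversing the edges to accuracy $\varepsilon$ takes $\Theta(\min\{N,\sqrt{N\log(N/\varepsilon)}\})$ weights, and numbering the nodes takes $\Theta(\sqrt N)$. Up to logarithmic factors, finding all nodes connected to a marked set takes $N^{1/3}$ weights on undirected graphs, but $N^{1/2}$ on directed graphs or without local messages. For the graph-level question whether two nodes are connected, we prove that the exponent lies between $1/4$ and $1/3$.
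\end{abstract}

\section{Introduction}

Random node features make message-passing graph neural networks (GNNs) universal on graphs of a fixed size \citep{abboud}. \citet{gonon} prove a very general theorem of this kind for permutation-equivariant neural networks (PENNs), an architecture that goes back to \citet{herzig}. A PENN layer replaces the state $h_k$ of node $k$ by
\begin{equation}\label{eq:layer}
\rho\Big(h_k,\sum_{i\in\cN(k)}\phi(h_k,a_{ik},h_i),\,z\Big),
\qquad
z=\sum_{j=1}^N\alpha\Big(h_j,\sum_{i\in\cN(j)}\psi(h_j,a_{ij},h_i)\Big),
\end{equation}
where $\cN(k)$ is the in-neighborhood of $k$ and $z$ is the \emph{readout}.

Their proof copies the entire graph into $z$. As they point out, several design choices are then immaterial. Out-neighborhoods would serve as well as in-neighborhoods. The local message function $\phi$ can be set to zero, although it is reported to help in practice. Independent features and a numbering of the nodes are interchangeable. In each case the readout makes up for what is missing. We ask \emph{how many weights it needs to do so}.

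We use the complexity measure of \citet{gonon}, the number of nonzero weights in the ReLU networks $\rho,\phi,\alpha,\psi$. It does not limit precision. One coordinate of $z$ can therefore encode the whole graph, and lower bounds that count transmitted bits do not apply. We show that the relevant limit is how much the nodes can decode: $W$ weights implement a memory of order $W^2$ bits, and essentially no more can be delivered to the nodes (Propositions~\ref{prop:memory} and~\ref{prop:limit}).

Our first contribution is the price of the choices above. The weighted out-degree needs two weights if messages travel in the suitable direction. Otherwise it needs $\Theta(\min\{N,\sqrt{N\log(N/\varepsilon)}\})$ weights for accuracy $\varepsilon$, and this many suffice to reverse any fixed network (Theorem~\ref{thm:direction}). Turning i.i.d.\ features into a numbering needs $\Theta(\sqrt N)$ weights (Theorem~\ref{thm:numbering}). For detecting outgoing edges, averaging over $M$ resampled copies of the features, as proposed by \citet{gonon}, saves a factor of about $\sqrt M$ (Theorem~\ref{thm:average}).

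Our second and main contribution concerns connectivity, where local messages and the readout must cooperate. Up to logarithmic factors, $N^{1/3}$ weights are necessary and sufficient to tell every node of an undirected graph whether it is connected to a marked node (Theorem~\ref{thm:connectivity}). The exponent rises to $1/2$ without $\phi$ and on directed graphs. We also prove a polynomial lower bound when the output is a single bit for the whole graph (Theorem~\ref{thm:graphlevel}). To our knowledge, these are the first polynomial bounds for connectivity in GNNs with a readout that hold at arbitrary depth and precision.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:capacity} treats the capacity of the readout. Sections~\ref{sec:price} and~\ref{sec:connectivity} contain the two groups of results, and Section~\ref{sec:conclusion} concludes. The appendices give the network constructions and the graph-level proof.

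\section{Notation and Graph Classes}\label{sec:notation}

\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$ and $\log=\log_2$. Distances between vectors are taken in the maximum norm. A failure probability $\delta\in(0,1/3]$ is fixed, constants may depend on it, and $N$ is sufficiently large. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log N$. The \emph{sign} of $y$ is $\one\{y\ge0\}$. We use the standard fact that $h$ affine functions on $\R^w$ have at most $(h+1)^w$ sign vectors.

\paragraph{Graph classes}
A graph $(x,a)$ on $[N]$ has node features $x_k\in\R^d$ and edge features $a_{ik}\in\R^{d'}$, with $a_{kk}=0$. There is an edge from $i$ to $k$ if $a_{ik}\neq0$, and $\cN(k)=\{i:a_{ik}\ne0\}$. Unless stated otherwise, $d=d'=1$. The class $\mathcal D_N$ consists of the graphs with features in $[0,1]$, the class $\cG_N$ of those with features in $\{0,1\}$, and $\cG_N^{\rm sym}\subset\cG_N$ of those with symmetric $a$. A node is \emph{marked} if $x_k=1$.

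The distance of a node to $S\subseteq[N]$ is the length of a shortest directed path from it into $S$. Graphs \emph{agree within distance $T$ of $S$} if they have the same incoming edges and edge features at all nodes at distance less than $T$, and the same node features at distance at most $T$.

\section{PENNs and the Capacity of the Readout}\label{sec:capacity}

We first define the networks and relate the setting to earlier work. We then bound the capacity of the readout from both sides.

\subsection{Multi-Layer PENNs with Random Features}

\begin{definition}
A \emph{PENN} $P$ is a composition of finitely many layers \eqref{eq:layer}, each with its own feedforward ReLU networks $\rho,\phi,\alpha,\psi$. We write $W$ for the total number of nonzero weights and biases. A layer is \emph{local} if its $\phi$ has a nonzero weight or bias, and $T$ is the number of local layers.
\end{definition}

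Clearly $T\le W$. A unit whose incoming weights and bias all vanish is identically zero and will be ignored. Hence there are at most $W$ hidden units, and the readouts of all layers together form a vector of dimension $w\le W$.

\begin{definition}
Let $R$ have independent entries $R_1,\dots,R_N$, uniform on $[0,1]$, and let $x\concat R$ be the node features with $R$ appended. We say that $P$ \emph{approximates $f$ within $\varepsilon$} on a class of graphs if
\[
\mathbb P\big(\|P(x\concat R,a)-f(x,a)\|_\infty\le\varepsilon\big)\ge1-\delta
\]
for every $(x,a)$ in the class. It does so \emph{uniformly} if, with probability at least $1-\delta$, the error bound holds for all these graphs at once. It \emph{computes} a binary function if it approximates it within $1/3$. The same terms apply to the \emph{$M$-fold average} $\frac1M\sum_{m=1}^MP(x\concat R^{(m)},a)$ over independent copies of $R$.
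\end{definition}

Except in Theorem~\ref{thm:numbering}, our lower bounds hold for features of any dimension and any law that does not depend on the graph. This includes fixed one-hot identifiers.

\paragraph{Related literature}
\citet{loukas}, \citet{sanford} and \citet{cui} derive lower bounds on the depth and width of GNNs from communication complexity, assuming messages of bounded precision. \citet{kozachinskiy} removes this assumption for one-layer transformers. He treats a real message as the parameter of a class of small VC dimension \citep{goldberg}, and Proposition~\ref{prop:limit} uses the same idea. Our constructions rely on bit extraction \citep{bartlett}, with which \citet{vardi} store $N$ labels in $\tilde O(\sqrt N)$ weights. In their work the data sit in the weights, whereas here the nodes and edges write them at run time.

\citet{marcoccia} also views virtual nodes as addressable memory and proposes architectures on that basis. \citet{egressy} add reverse messages to GNNs in order to compute quantities such as out-degrees. \citet{nerem} trade random colors against repeated trials for distinguishing graphs. Finally, combining a local with a global phase, and the matching obstruction by many long paths, are classical in distributed computing, where they lead to the exponent $1/2$ \citep{garay,peleg}.

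\subsection{The Readout as a Shared Memory}

In our constructions, the state of a node consists of a bounded number of real \emph{registers}. A \emph{memory access} with $m$ cells is the following operation. Either every node or every edge issues an address in $\{0,\dots,m-1\}$ and a nonnegative value. An edge computes these from its feature and the registers of its endpoints. Cell $p$ receives the sum $S_p$ of the values addressed to it. Every node $k$ holds an address $p_k$, obtains $S_{p_k}$, and keeps its registers.

\begin{proposition}\label{prop:memory}
Apart from the computation of addresses and values, a memory access can be carried out without local layers, using
\begin{itemize}
\item[(i)] $O(m)$ weights, if an upper bound on the sums is known;
\item[(ii)] $O(\sqrt{mb})$ weights, if the values are integers and the sums have at most $b$ binary digits.
\end{itemize}
\end{proposition}

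The proof is in Appendix~\ref{app:constructions}. For the converse, let $P^\zeta$ denote $P$ with its readouts overwritten by an arbitrary vector $\zeta\in\R^w$. The true readout vector gives back the output of $P$. For fixed $\zeta$, inputs that agree within distance $T$ of $S$ have the same outputs on $S$. Given an input graph and a set $S$, put
\[
\kappa=\begin{cases}
W+\log N&\text{if $T=0$ or no node of $S$ has an in-neighbor},\\
W\log(N^2+1)&\text{otherwise}.
\end{cases}
\]

\begin{lemma}\label{lem:pieces}
For a fixed input, including its random features, $\R^w$ can be partitioned into at most $2^{W\kappa}$ sets on each of which the output of $P^\zeta$ on $S$ is affine in $\zeta$.
\end{lemma}
\begin{proof}
Go through the hidden units in the order of evaluation. Each is evaluated at no more than $N^2$ nodes or edges, and on every set of the current partition its inputs are affine in $\zeta$. Splitting by their signs multiplies the number of sets by at most $(N^2+1)^w$. This proves the general bound.

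In the special case, the output at a node of $S$ involves only the units of the networks $\rho$ at that node. The input of the $t$-th such unit is one of at most $2^{t-1}$ affine functions, selected by the signs at the earlier units. Altogether there are fewer than $N2^W$ affine functions. Their sign vector determines an affine formula for the output on $S$, and there are at most $(N2^W)^w$ sign vectors.
\end{proof}

\begin{proposition}\label{prop:limit}
Let $\cH$ be a finite set of graphs that agree within distance $T$ of $S$. Suppose that the vectors $f(g)|_S$, $g\in\cH$, lie in $[0,\Lambda]^S$ and have pairwise distances at least $3\varepsilon$. If the $M$-fold average of $P$ approximates $f$ within $\varepsilon$ on $\cH$, then
\[
\log|\cH|\le1+MW\big(\kappa+\log(5+2\Lambda/\varepsilon)\big).
\]
\end{proposition}
\begin{proof}
By averaging over $\cH$, we can fix the $M$ feature vectors so that the error is at most $\varepsilon$ for at least half of the graphs. For each feature vector, the output of $P^\zeta$ on $S$ is the same function of $\zeta$ for all graphs in $\cH$. By Lemma~\ref{lem:pieces}, the averaged outputs on $S$ lie in a union of at most $2^{MW\kappa}$ affine spaces of dimension at most $MW$.

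The successful outputs have pairwise distances between $\varepsilon$ and $\Lambda+2\varepsilon$. Within one affine space, the open balls of radius $\varepsilon/2$ around them are disjoint and lie in a ball of radius $\Lambda+5\varepsilon/2$. Comparing volumes shows that the space contains at most $(5+2\Lambda/\varepsilon)^{MW}$ of them.
\end{proof}

\section{Direction, Identifiers, and Averaging}\label{sec:price}

We now apply the two propositions to the design choices from the introduction. By Appendix~\ref{app:constructions}, our constructions may use $\polylog N$ fair random bits per node and Boolean circuits of size $\polylog N$ at nodes and edges. Each such use costs $\polylog N$ weights. Extracting the bits from $R$ adds an arbitrarily small failure probability.

\subsection{Numbering the Nodes}

\begin{theorem}\label{thm:numbering}
Consider PENNs whose output on the edgeless graph with $x=0$ is, with probability at least $1-\delta$, within $1/3$ of a permutation of $(1,\dots,N)$. The least number of weights of such a PENN is $\Theta(\sqrt N)$. The upper bound is attained by a PENN that ignores the graph and outputs an exact permutation with this probability.
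\end{theorem}
\begin{proof}
The upper bound is Lemma~\ref{lem:numbering}. The lower bound adapts the counting argument for perfect hash families \citep{fredman}.

Draw $2N$ independent features and run $P$ on each subset of size $N$. Some realization $r_1,\dots,r_{2N}$ makes at least half of these runs successful. The output of $P^\zeta$ at an isolated node with feature $r$ is a function $F(r,\zeta)$. By Lemma~\ref{lem:pieces} for $2N$ nodes, all $F(r_i,\cdot)$ are affine on each set of a partition into at most $(2N2^W)^W$ sets. On each set, the functions $F(r_i,\zeta)-j-1/2$, with $i\in[2N]$ and $j\in[N-1]$, have at most $(2N^2)^W$ sign vectors. Rounding the outputs to $[N]$ therefore yields at most $(4N^32^W)^W$ maps $[2N]\to[N]$ as $\zeta$ varies.

Every successful subset is mapped bijectively by one of these maps. A map with fibers of sizes $n_1,\dots,n_N$ is bijective on $\prod_jn_j\le2^N$ subsets. Hence
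\[
(4N^32^W)^W\,2^N\ge\frac12\binom{2N}{N}\ge\frac{4^N}{4N+2},
\]
which gives $W=\Omega(\sqrt N)$.
\end{proof}

By symmetry, the permutation is uniform conditionally on success. Thus i.i.d.\ features can replace a random numbering at an additive cost of $O(\sqrt N)$ weights.

\subsection{Reversing the Edges}

Let $f^{\rm out}(x,a)_k=\sum_ja_{kj}$ be the weighted out-degree. A \emph{two-way network} is defined like a PENN, except that each neighborhood sum may run over in-neighbors or over out-neighbors. The function $f^{\rm out}$ is a two-way network with two weights.

\begin{theorem}\label{thm:direction}
Let $0<\varepsilon\le1$. The least number of weights of a PENN that approximates $f^{\rm out}$ within $\varepsilon$ on $\mathcal D_N$ is
\[
\Theta\Big(\min\big\{N,\sqrt{N\log(N/\varepsilon)}\big\}\Big).
\]
For uniform approximation it is $\Theta(N)$. Both upper bounds hold without local layers, and they hold for every fixed two-way network $Q$ in place of $f^{\rm out}$, with any $d,d'$ and with constants depending on $Q$.
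\end{theorem}
\begin{proof}
\emph{Upper bounds.} The components of $Q$ are Lipschitz. So there is a constant $C$ such that perturbing every neighborhood sum by at most $e\le1$ leaves all values bounded by $N^C$ and changes the output by at most $N^Ce$.

Number the nodes by Theorem~\ref{thm:numbering}, with failure probability $\delta/2$. Split each coordinate of each message of $Q$ into its positive and negative parts. It remains to deliver a bounded number of sums of values $y\in[0,N^C]$, each computed on an edge and intended for one of its endpoints. The edge writes $y$ to the cell with the number of that endpoint, and every node reads its own cell. By Proposition~\ref{prop:memory}(i), this takes $O(N)$ weights. The result is exact for all graphs whenever the numbering succeeds.

For the other bound, let $\lambda=2N^{C+1}/\varepsilon$ and let the edge write $\lfloor\lambda y+\theta\rfloor$ instead. Here $\theta$ is uniform on $\{0,\eta,\dots,1-\eta\}$, drawn afresh for each access by the head of the edge, and $1/\eta$ is a power of two of order $N^3$. Given the earlier steps, the fractional part of $\lambda y+\theta$ exceeds $1-\eta$ with probability at most $\eta$. By Lemma~\ref{lem:floor}, all floors are computed correctly with probability $1-O(1/N)$. After division by $\lambda$, every neighborhood sum is off by at most $2N/\lambda$, so the output is off by at most $\varepsilon$. The cells need $b=O(\log(N/\varepsilon))$ digits. The total cost is $O(\sqrt{Nb}+b)$, which is $O(\sqrt{Nb})$ in the relevant range $b\le N$.

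\emph{Lower bounds.} Let $n=\lfloor N/2\rfloor$ and $S=[n]$. For $y\in[0,n]^n$, let $g_y$ have $x=0$, the weights $a_{kj}=y_k/n$ for $k\le n<j\le2n$, and no other edges. No node of $S$ has an in-neighbor, and $f^{\rm out}(g_y)|_S=y$. Let $y$ range over the grid of mesh $3\varepsilon$. Proposition~\ref{prop:limit} gives
\[
n\log\frac{n}{3\varepsilon}\le1+W^2+W\log N+W\log(5+2n/\varepsilon).
\]
With $\ell=\log(N/\varepsilon)$, this says $W^2+W\ell=\Omega(N\ell)$, and the first lower bound follows.

For uniform approximation, fix features that work for all graphs. Let $y$ range over the boundary of the cube $[n/2,n]^n$. The edge set is constant there, so the readout vector is continuous in $y$. If $w<n$, the Borsuk--Ulam theorem gives antipodal points $y,y'$ with equal readouts; compare \citet{wagstaff}. The outputs on $S$ are then equal, although $\|y-y'\|_\infty=n/2>2\varepsilon$. Hence $W\ge w\ge n$.
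\end{proof}

\subsection{Averaging over Resampled Features}

\begin{theorem}\label{thm:average}
Let $1\le M\le N$. The least number of weights of a PENN whose $M$-fold average computes $\min\{1,f^{\rm out}\}$ on $\cG_N$ is $\tilde\Theta(\sqrt{N/M})$.
\end{theorem}
\begin{proof}
Let $n=\lfloor N/2\rfloor$, and let each edge $k\to n+k$, $k\in[n]$, be present or absent. Proposition~\ref{prop:limit} with $S=[n]$ gives $n\le1+MW(W+\log(11N))$, which is the lower bound.

For the upper bound, put $L=60\ln(4N/\delta)$. If $M<L$, number the nodes by Lemma~\ref{lem:numbering} with failure probability $\delta/(2M)$, and obtain the out-degrees by one memory access.

If $M\ge L$, let $p\le1$ and $m$ be the least integer powers of two with $p\ge L/M$ and $m\ge10pN$. Every node is active with probability $p$ and draws a uniform address among $m$ cells. Every edge with an active tail writes $1$ to the address of its tail. A node outputs $1/p$ if it is active and its cell is nonzero, and $0$ otherwise. This takes $\tilde O(\sqrt m)=\tilde O(\sqrt{N/M})$ weights.

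The output of a node is nonzero with probability $p$ if it has an outgoing edge, and with probability at most $p\cdot pN/m\le p/10$ otherwise. By Bernstein's inequality, the average deviates from its mean by more than $1/5$ with probability at most $2e^{-pM/60}\le\delta/(2N)$. Since $1/5+1/10<1/3$, a union bound over the nodes finishes the proof.
\end{proof}

\section{Connectivity}\label{sec:connectivity}

So far local messages were of no use. We now turn to a problem whose optimal solution needs both channels. Let $f^{\rm con}(x,a)_k$ be $1$ if the component of $k$ contains a marked node, and $0$ otherwise. Components are formed without regard to the direction of the edges.

\begin{theorem}\label{thm:connectivity}
The least number of weights of a PENN that computes $f^{\rm con}$ is
\begin{itemize}
\item[(i)] $\tilde\Theta(N^{1/3})$ on $\cG_N^{\rm sym}$;
\item[(ii)] $\tilde\Theta\big(N^{1/3}+\sqrt{N/(t+1)}\big)$ on $\cG_N^{\rm sym}$ if at most $t\ge0$ local layers are allowed, uniformly in $t$;
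\item[(iii)] $\tilde\Theta(N^{1/2})$ on $\cG_N$, with or without local layers.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Lower bounds.} For (i) and (ii), we may assume $T+2\le N/4$, since otherwise $W\ge T=\Omega(N)$. Take $n=\lfloor N/(T+2)\rfloor$ disjoint undirected paths of $T+2$ nodes, and leave the other nodes isolated. Let $S$ contain one end of each path, and mark an arbitrary subset of the opposite ends. These $2^n$ graphs agree within distance $T$ of $S$, and $f^{\rm con}|_S$ takes all values in $\{0,1\}^S$. Proposition~\ref{prop:limit} gives
\begin{equation}\label{eq:tradeoff}
(T+2)\,W^2\log N=\Omega(N).
\end{equation}
Inserting $T\le W$ and $T\le t$ proves both claims. For (iii), take $\lfloor N/2\rfloor$ disjoint directed edges, let $S$ be the set of tails, and mark an arbitrary subset of the heads. Proposition~\ref{prop:limit} gives $W=\Omega(\sqrt N)$.

\emph{Upper bounds.} Put $\gamma=\delta/5$. For (iii), number all nodes by Lemma~\ref{lem:numbering} and apply Lemma~\ref{lem:merge} with the numbers as labels. No local layer is used.

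For undirected graphs, we first reduce the number of labels by sampling centers, as in \citet{ullman}. Let $h\le N$ be an integer with $h\ge\ln(N/\gamma)$, and let $p\le1$ be the least integer power of two with $ph\ge\ln(N/\gamma)$. Every node becomes a center independently with probability $p$. In a component with more than $h$ nodes, every ball of radius $h$ has more than $h$ nodes. Hence, with probability at least $1-Ne^{-ph}\ge1-\gamma$, all these balls contain a center. By Markov's inequality, with probability at least $1-\gamma$ there are at most $n=\min\{N,\lceil pN/\gamma\rceil\}=\tilde O(N/h)$ centers. Number the centers by Lemma~\ref{lem:numbering}, and use the numbers as their labels.

Now perform $h$ flooding steps. In each step, marks spread to neighbors, and every unlabeled node with a labeled neighbor takes the least label among its neighbors. The least label is found digit by digit, from the most significant one. Using $\phi$, the node counts the neighbors whose label begins with the digits found so far, followed by $0$. It appends $0$ if the count is positive and $1$ otherwise. One more count tells whether there is any labeled neighbor. A flooding step thus takes $O(\log N)$ local layers and $\polylog N$ weights.

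Afterwards, every component with more than $h$ nodes is completely labeled. A smaller component has diameter less than $h$. It is therefore either completely labeled or unlabeled, and its flooded marks already equal $f^{\rm con}$. Nodes with equal labels lie in the component of one center. Lemma~\ref{lem:merge} now computes $f^{\rm con}$ at the labeled nodes, and the unlabeled nodes output their flooded marks.

The four failure events have total probability at most $4\gamma$. The network has $O(h\log N)$ local layers and $\tilde O(h+\sqrt{N/h})$ weights. For (i), take $h=\lfloor N^{1/3}\rfloor$. For (ii), take $h=\lfloor\min\{N^{1/3},ct/\log N\}\rfloor$ with a small constant $c$. If this is less than $\ln(N/\gamma)$, then $t=O(\log^2N)$ and the network from (iii) suffices.
\end{proof}

Proposition~\ref{prop:limit} needs many different outputs, so it says nothing about a single yes-or-no question. The next theorem handles this case by converting the entire exchange of real readouts into a protocol with few bits. Its proof is in Appendix~\ref{app:graphlevel}.

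\begin{theorem}\label{thm:graphlevel}
On graphs in $\cG_N^{\rm sym}$ with exactly two marked nodes, let $f^{\rm st}$ indicate, at every node, whether the marked nodes are connected. The least number of weights of a PENN that computes $f^{\rm st}$ is $\Omega((N/\log N)^{1/4})$ and $\tilde O(N^{1/3})$.
\end{theorem}

\paragraph{Discussion}
\begin{itemize}
\item The function $\phi$ is redundant for universality, but it saves a factor of about $N^{1/6}$ for connectivity. For the weighted in-degree, two weights suffice with $\phi$. Without it, the lower bounds of Theorem~\ref{thm:direction} apply, by transposing the graphs $g_y$.
\item Theorem~\ref{thm:direction} is an approximation rate. For $C\sqrt{N\log N}\le W\le cN$, with suitable constants $C,c>0$, the best error for $f^{\rm out}$ is $\exp(-\Theta(W^2/N))$. Moving the maximum over graphs inside the probability, as in the rate theorem of \citet{gonon}, raises the cost to order $N$ even for $\varepsilon=1$.
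\item Our upper bounds need deep components and exact arithmetic on long numbers, and we do not propose them for training. They show that precision changes the exponent. If each readout coordinate can take only $2^B$ values, the paths used for \eqref{eq:tradeoff} force $(T+2)WB=\Omega(N)$, and so $W=\Omega(\sqrt{N/B})$.
\item The inequality $T\le W$ counts the weights of every layer separately. Recurrent networks, with shared weights counted once, are not covered.
\end{itemize}

\section{Conclusion}\label{sec:conclusion}

The readout of a ReLU PENN can replace reverse messages, local messages, or a numbering of the nodes, at a cost of roughly the square root of the number of bits it has to deliver. Balancing this cost against the cost of local layers gives the exponent $1/3$ for node-level connectivity. Theorem~\ref{thm:graphlevel} is the only one of our theorems with a polynomial gap. We expect the exponent $1/3$ there as well, but have not proved it.

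\appendix

\section{Auxiliary Constructions}\label{app:constructions}

For integers $u,v$ and $0\le y\le C$,
\begin{equation}\label{eq:gates}
y\,\one\{u=v\}=\relu(y-C|u-v|),\qquad
\one\{u\ge v\}=\relu(u-v+1)-\relu(u-v).
\end{equation}
Passing a register through a hidden layer costs $O(1)$ weights. Hence a straight-line program on a bounded number of registers, built from affine operations and the operations \eqref{eq:gates}, becomes a ReLU network with $O(1)$ weights per step.

The binary digits of a nonnegative integer $y<2^J$ can be \emph{peeled off} in $O(J)$ steps: for $j=J-1,\dots,0$, compute $\one\{y\ge2^j\}$ and subtract $2^j$ times this digit from $y$. In particular, reading or setting a given digit takes $O(J)$ steps. A Boolean circuit of size $\polylog N$ can thus be evaluated on the digits of the registers with $\polylog N$ weights.

\begin{lemma}\label{lem:floor}
For $J\ge1$ and $0<\eta<1$, a ReLU network with $O(J)$ weights computes $\lfloor y\rfloor$ for all $y\in[0,2^J)$ with fractional part at most $1-\eta$.
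\end{lemma}
\begin{proof}
Peel off digits using $\eta^{-1}(\relu(y-2^j+\eta)-\relu(y-2^j))$ for the comparison. The fractional part never changes, so every comparison is exact.
\end{proof}

Applied to $2^JR_k$, the lemma gives every node $J$ independent fair bits in one register, except on an event of probability at most $N\eta$. The number of weights does not depend on $\eta$. We analyze all algorithms with exact bits, and the networks agree with them outside this event.

\begin{proof}[Proof of Proposition~\ref{prop:memory}]
We group the cells into $n=\lceil m/c\rceil$ words of $c$ cells. For (i), take $c=1$. For (ii), we may assume $b<m$ by (i), and we take $c=\lceil\sqrt{m/b}\,\rceil$, so that $n+cb=O(\sqrt{mb})$. Write an address as $p=uc+t$ with $0\le t<c$. Since $u=\sum_{j=1}^{n-1}\one\{p\ge jc\}$, finding $u$ and $t$ takes $O(n)$ steps. A first layer, without readout, computes the pair $(u_k,t_k)$ for each read address $p_k$.

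In the second layer, a writer with address $uc+t$ and value $v$ computes
\[
v'=\sum_{j=0}^{c-1}2^{bj}\,v\,\one\{t=j\}
\]
in $O(c)$ steps; in case (i), $v'=v$. It then forms the vector $(v'\one\{u=j\})_{0\le j<n}$ in constant depth with $O(n)$ weights. If the writers are edges, this network is $\psi$, and $\alpha$ is the projection onto its second argument. If they are nodes, it is $\alpha$, and $\psi=0$. In both cases
\[
z_j=\sum_{t=0}^{c-1}2^{bt}S_{jc+t},
\]
where cells beyond $m-1$ are empty.

The network $\rho$ first computes $z_{u_k}=\sum_jz_j\one\{u_k=j\}$ in constant depth with $O(n)$ weights, and then discards $z$. This proves (i). For (ii), it peels off the $cb$ digits of $z_{u_k}$ and uses \eqref{eq:gates} to accumulate those of block $t_k$. There are no carries between blocks, because all sums are less than $2^b$. This takes $O(cb)$ steps.
\end{proof}

The next lemma numbers the nodes using counters with few digits. Groups that would overflow a counter withdraw and try again later.

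\begin{lemma}\label{lem:numbering}
Let $1\le n\le N$ and $1/N\le\gamma<1$, and suppose that $n'\le n$ nodes are flagged as active. Using fresh random bits, no local layers, and $O(\sqrt{n/\gamma})+\polylog N$ weights, a PENN assigns the numbers $0,\dots,n'-1$ bijectively to the active nodes with probability at least $1-\gamma$.
\end{lemma}
\begin{proof}
We first describe a \emph{phase} with parameter $J$ and $\nu\le2^J$ participants. Every participant draws a string of $J$ bits. For $j=J,J-1,\dots,0$, the remaining participants are grouped by their first $J-j$ bits. Each learns the size of its group by a memory access, and all groups larger than $4^j$ withdraw.

In step $j$, every group has at most $4^{j+1}$ members, either because $j=J$ or because it is part of a group that survived the previous step. So $2^{J-j}$ cells of $2j+3$ digits suffice, and the accesses cost
\[
O\Big(\sum_{j=0}^J\sqrt{2^{J-j}(2j+3)}\Big)=O(2^{J/2}).
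\]
A given participant withdraws in step $j$ only if at least $4^j$ others share its first $J-j$ bits. By Markov's inequality, this has probability at most $\nu2^{j-J}4^{-j}$. The expected number of withdrawals in the phase is therefore at most $2\nu^22^{-J}$.

The survivors have distinct strings, and we rank them. For $j=0,\dots,J-1$, one access counts the survivors with each prefix of length $J-j$. These counts are at most $2^j$, so the total cost is again $O(2^{J/2})$. A survivor whose prefix ends in $1$ reads the count of the prefix with this last bit changed to $0$. The sum of these counts over $j$ is the number of survivors with a smaller string. The survivor adds the number of nodes numbered in earlier phases, obtained from a single cell, and takes the result as its number.

For $i=0,1,\dots$, as long as $n_i=n8^{-i}\ge1$, run a phase on the unnumbered active nodes. Use the least $J$ with $2^J\ge32\gamma^{-1}2^in_i$. If at most $n_i$ nodes participate, more than $n_{i+1}$ withdraw with probability at most $16n_i2^{-J}\le\gamma2^{-i-1}$. Hence no node is left at the end with probability at least $1-\gamma$. The accesses cost $O(\sum_i2^{-i}\sqrt{n/\gamma})$ weights. There are $O(\log^2N)$ of them, and each needs $\polylog N$ further weights for addresses and bookkeeping.
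\end{proof}

The last lemma implements random-mate contraction \citep{reif} in the shared memory.

\begin{lemma}\label{lem:merge}
Fix $\gamma\in(0,1)$. Suppose that the nodes in a union of components carry labels in $\{0,\dots,n-1\}$, where $n\le N$, and that nodes with equal labels lie in the same component. Using fresh random bits, no local layers, and $\tilde O(\sqrt n)$ weights, a PENN computes $f^{\rm con}$ at all labeled nodes with probability at least $1-\gamma$.
\end{lemma}
\begin{proof}
A \emph{class} is a nonempty set consisting of all nodes with one label. In a round, every labeled node writes a fresh bit to the cell of its label and reads the parity of the sum. This gives the classes independent fair coins. Every tails class that is adjacent to a heads class then adopts the least label of such a class.

That label is found digit by digit. An edge between a tails node and a heads node, in either direction, writes $1$ to the cell of the tails class if the heads label begins with the digits that this class has found so far, followed by $0$. The class appends $0$ if the sum is positive and $1$ otherwise. One further access tests whether there is any adjacent heads class. A round thus consists of $O(\log N)$ accesses to $n$ cells of $O(\log N)$ digits.

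Classes remain inside components. A class that is a whole component never changes. Any other class has an adjacent class, so its label disappears with probability at least $1/4$. The expected number of classes that are not whole components therefore shrinks by a factor of at least $4/3$ per round. After $\lceil\log_{4/3}(N/\gamma)\rceil$ rounds, none is left with probability at least $1-\gamma$. Finally, every marked labeled node writes $1$ to the cell of its label, and every labeled node tests whether its cell is positive.
\end{proof}

\section{Proof of Theorem~\ref{thm:graphlevel}}\label{app:graphlevel}

For the upper bound, use the network of Theorem~\ref{thm:connectivity}(i) with both marked nodes added to the centers and without flooding the marks. They are connected if and only if some node reads the value $2$ in the final access. One more readout announces whether this happened.

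For the lower bound we use two known results.
\begin{itemize}
\item[(a)] Any $h\ge1$ polynomials of degree at most $\Delta\ge1$ in $k$ real variables have at most $(8e\Delta h)^k$ sign vectors \citep{warren,goldberg}.
\item[(b)] Suppose that Alice holds $u\in\{0,1\}^n$ and Bob holds $v\in\{0,1\}^n$. A deterministic protocol that outputs $\langle u,v\rangle\bmod2$ for at least $7/12$ of all pairs needs $n/2-O(1)$ bits \citep{chor}.
\end{itemize}
We may assume $1\le W\le N$. We construct such a protocol with $O(W^3\log N)$ bits.

\emph{Part 1: the graphs.} A \emph{pipe} is an undirected path of $2T+4$ nodes, whose ends are called entry and exit. Take pipes $A_{i,c}$ for $0\le i\le n$ and $B_{i,c,e}$ for $i\in[n]$, where $c,e\in\{0,1\}$. Choose $n$ maximal with $(6n+2)(2T+4)\le N$, and leave the other nodes isolated. If no $n\ge1$ is possible, then $W=\Omega(N)$ and we are done.

In the graph $g_{u,v}$, join the exit of $A_{i-1,c}$ to the entry of $B_{i,c,u_i}$, and the exit of $B_{i,c,e}$ to the entry of $A_{i,c\oplus ev_i}$. Every pipe other than $A_{n,0}$ and $A_{n,1}$ has exactly one successor. So the pipes form two trees, and $A_{0,0}$ lies in the tree of $A_{n,c}$ with $c=\langle u,v\rangle\bmod2$. Mark the entry of $A_{0,0}$ and the exit of $A_{n,1}$. Then $f^{\rm st}(g_{u,v})=\langle u,v\rangle\bmod2$. Fix the random features so that $P$ succeeds on at least $2/3$ of the pairs $(u,v)$.

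Alice owns the exit halves of the $A$-pipes, the entry halves of the $B$-pipes, and the isolated nodes. Bob owns the rest. The graph within distance $T+1$ of any node depends on at most one input bit, which belongs to the owner of that node. All degrees are at most three.

\emph{Part 2: linearization.} List the hidden units of all components in the order of evaluation, and append the comparison of the output with $1/2$ as a last unit. There are $U\le W+1$ units. In $P^\zeta$, the input of a unit at a node, or on an edge into that node, is given by a formula in $\zeta$ that depends only on the graph within distance $T+1$. Call the distinct formulas that occur for some $(u,v)$ the \emph{instances} of the unit. Each unit has at most $6N$ instances, and both players know this list. Let $\sigma_t(u,v)$ be the sign vector of \emph{all} instances of unit $t$ at the true readout vector of $g_{u,v}$.

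The players agree successively on estimates $\tau_1,\dots,\tau_U$ of these vectors. Given $\tau_1,\dots,\tau_{t-1}$, replace the ReLU at every instance of an earlier unit by the identity or by zero, as the estimates prescribe. The instances of unit $t$ then become publicly known affine functions of the vector $z$ of readouts that precede it. The contribution of each node to a coordinate of $z$ becomes an affine function of the readouts of earlier layers, known to the owner of the node. Summing over the nodes gives a system
\[
z=\big(X(u)+Y(v)\big)\begin{pmatrix}1\\z\end{pmatrix}
\]
that is strictly triangular in $z$. Each of the two matrices has at most $W(W+1)\le2W^2$ entries. The solution consists of polynomials of degree at most $W$ in these entries.

For any matrix $X$ of the same triangular shape, let $s_X(v)$ be the sign vector of the linearized instances of unit $t$ at the solution with $X$ in place of $X(u)$. If the earlier estimates are correct, then $s_{X(u)}(v)=\sigma_t(u,v)$.

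\emph{Part 3: one step of the protocol.} We use the packing argument of \citet{dudley}, in the spirit of the one-way protocols of \citet{kremer}. Let $u,v$ be independent and uniform. Given the transcript so far, they are still independent. Let $\mu$ be the conditional law of $v$, and put $\beta=1/(12U)$. The players fix a maximal family of maps $s_X$ any two of which differ on a set of $\mu$-measure greater than $\beta$. Let $K$ be its size.

Suppose $K\ge2$, and draw $m=\lceil2\beta^{-1}\ln K\rceil$ independent points from $\mu$. Two given members agree on all of them with probability less than $K^{-2}$. So some sample separates all members. On this sample, $s_X$ is determined by the signs of at most $6Nm$ polynomials in the entries of $X$. By (a),
\[
K\le(48eN^2m)^{2W^2}.
\]
Since $\beta^{-1}=O(N)$, we get $\ln K\le2W^2(O(\log N)+\ln\ln K)$, and hence $\log K=O(W^2\log N)$.

By maximality, some member differs from $s_{X(u)}$ on a set of measure at most $\beta$. Alice sends its index. Bob evaluates this member at $v$ and announces the result as $\tau_t$. It is a sign vector of at most $6N$ publicly known affine functions in at most $W$ variables, so this takes $O(W\log N)$ bits. By conditional independence, $\tau_t\ne s_{X(u)}(v)$ has probability at most $\beta$.

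\emph{Part 4: conclusion.} With probability at least $11/12$, no step makes such an error. Then $\tau_t=\sigma_t(u,v)$ for all $t$, by induction. Alice reads the output of one of her nodes from $\tau_U$ and announces it. The protocol is correct with probability at least $2/3-1/12=7/12$ and uses $O(W^3\log N)$ bits. By (b) and $T\le W$,
\[
W^3\log N=\Omega(n)=\Omega(N/W),
\]
which proves the theorem.\qed

\end{document}
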